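# Sublinear Convergence of the Conjugate Gradient Method on Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conjugate gradient method is applied to an ill-posed linear equation in Hilbert space, with an arbitrary first direction and no restarts. It is shown that if the equation has a unique solution, the iterates converge to it in norm. If the initial error and the first direction have smoothness $\nu$, the residual is $O(k^{-2\nu-1})$, and the discrepancy principle gives the optimal order of accuracy for noisy data. The further acceleration that the standard start draws from the decay of the eigenvalues can, however, be lost entirely. For regularly spaced simple eigenvalues of order $j^{-\alpha}$ and a regularly decaying initial error, the residual has exact order $k^{-2\nu-1}$, instead of $O(k^{-(2\nu+1)(1+\alpha/2)})$, under an explicit condition on the first direction. An arbitrarily small change in one coordinate of the standard direction can produce this condition. For geometrically decaying eigenvalues, such a change turns linear convergence into convergence like $\exp(-\Theta(\log^2k))$.

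## Introduction

The method of conjugate gradients [1] is a basic tool for integral equations of the first kind and other linear problems whose operator has no bounded inverse. Its theory assumes the *standard start*, in which the first direction is the negative gradient. Three facts are then known when the initial error has smoothness $\nu$, in a sense defined below.

1. The residual after $k$ steps is $O(k^{-2\nu-1})$ (Nemirovskii and Polyak [2]). We call this the *Chebyshev order*. It is the best order that holds for all spectra.
2. With noisy data, stopping when the residual reaches the noise level gives the optimal order of accuracy (Nemirovskii [3]).
3. When the eigenvalues decay like a power or geometrically, the method is faster than the Chebyshev order [2, 4, 5].

Later extensions, for instance to unbounded operators [6] and statistical noise [7], keep the standard start.

Crowder and Wolfe [8] asked whether the method suffers if it is continued, without restarting, from a wrong direction. Such a direction can be left behind by roundoff or by a passage through a nonquadratic region. They gave a three-variable example in which termination gives way to linear convergence, and showed that on a quadratic no step is worse than steepest descent. Powell [9] proved that on a convex quadratic in finitely many variables the method either terminates or converges only linearly. These results give no rate for an ill-posed problem, whose condition number is infinite.

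We answer the question for such problems. The first two facts hold for every first direction as smooth as the initial error. The third is unstable. For regular power-law spectra and initial errors, an arbitrarily small change in the first direction can reduce the method to exactly the Chebyshev order, however large the exponent of decay.

Our tool is an equivalent problem with the standard start. This idea is due to Greenbaum [10]; see also Chen [11]. She showed that finitely many slightly perturbed steps are exact steps for a matrix with eigenvalues in small intervals about the true ones. Musco, Musco and Sidford [12] bounded from below the degree of polynomials that are small on such intervals. To bound an actual run from below, one must also show that the spectral mass really spreads over intervals. We obtain this from an exact equation for the equivalent measure, valid for the whole infinite run and for a disturbance of any size. The form of that equation was suggested by the resolvent integrals of the Neumann system [13].

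## Method of conjugate gradients

Let $T$ be a bounded, one-to-one operator with dense range between real Hilbert spaces, scaled so that $\|T\|\le1$. We minimize $f(x)=\frac12\|Tx-y\|^2$. Put $Q=T^*T$. By the polar decomposition we may take $T=Q^{1/2}$. Write $r_k=Tx_k-y$, $g_k=Tr_k$ and $N_k=\|g_k\|^2$. Given $x_0$ and any $d_0\ne0$, the method is

$$x_{k+1}=x_k+t_kd_k,\qquad d_{k+1}=-g_{k+1}+s_kd_k,\tag{1}$$

$$t_k=-\frac{\langle g_k,d_k\rangle}{\langle d_k,Qd_k\rangle},\qquad s_k=\frac{\langle g_{k+1},Qd_k\rangle}{\langle d_k,Qd_k\rangle}.\tag{2}$$

If $g_k=0$ for some $k\ge1$, the method stops and the later iterates are taken equal to $x_k$. In this section we suppose $g_1\neq0$.

For $k\ge1$ the gradient $g_{k+1}$ is orthogonal to $d_k$ and $d_{k-1}$, and hence to $g_k$. Also $\langle g_k,d_k\rangle=-N_k$, so $s_k=N_{k+1}/N_k$. Set

$$\kappa=s_0/N_1,\quad p_0=\kappa d_0,\qquad p_k=d_k/N_k,\quad \tau_k=\|Tp_k\|^{-2}\quad(k\ge1).$$

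Then, for $k\ge1$,

$$x_{k+1}=x_k+\tau_kp_k,\qquad p_k=p_{k-1}-g_k/N_k,\qquad\langle g_k,p_{k-1}\rangle=0,\tag{3}$$

$$\|r_{k+1}\|^2=\|r_k\|^2-\tau_k,\qquad N_k+N_{k+1}=\tau_k^2\|Qp_k\|^2\le\tau_k.\tag{4}$$

Define polynomials $q_k,u_k$ of degree $k-1$ by

$$q_1=1,\quad u_0=0,\qquad u_k=u_{k-1}+q_k/N_k,\qquad q_{k+1}=q_k-\tau_k\lambda u_k.\tag{5}$$

Finally put $v_k=Tp_k$, $r=r_1$, $v=v_0$, $R=\|r\|^2$, and

$$M(z)=(M_1,M_2,M_3)=\big(\langle r,Zr\rangle,\langle r,Zv\rangle,\langle v,Zv\rangle\big),\qquad Z=z(z-Q)^{-1}.$$

**Lemma 1.** *There is a positive measure $E$ on $(0,2]$, of mass $R$, such that $\int q_jq_k\,\lambda\,dE=N_k\delta_{jk}$ and*

$$\|r_k\|^2=\int q_k^2\,dE=\min\Big\{\int q^2\,dE:\ \deg q<k,\ q(0)=1\Big\}.\tag{6}$$

*For $z\notin[0,2]$, the function $W(z)=\int\lambda(\lambda-z)^{-1}dE(\lambda)$ satisfies*

$$W=R-M_1-2M_2W-M_3W^2.\tag{7}$$

*Proof.* Let $\mathcal J$ be the Jacobi matrix of the quadratic form

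$$\sum_{k\ge1}\big(\sqrt{N_k}\,w_k-\sqrt{N_{k+1}}\,w_{k+1}\big)^2/\tau_k .$$

It is finite if the method stops. By (4), $0\le\mathcal J\le2$. By (5),

$$\lambda q_k/N_k=(q_k-q_{k+1})/\tau_k-(q_{k-1}-q_k)/\tau_{k-1},$$

with the last term absent for $k=1$. This is the three-term recurrence of $\mathcal J$ for the polynomials $q_k/\sqrt{N_k}$. Let $\Gamma$ be $N_1$ times the spectral measure of $\mathcal J$ at the first unit vector. Then $\int q_jq_k\,d\Gamma=N_k\delta_{jk}$.

Fix $t>0$, write $[w]=t\langle w,(Q+t)^{-1}w\rangle$, and put

$$F_k(X)=\|r_k\|^2-X-[r_k+Xv_{k-1}].$$

If $r_k\ne0$, this concave function is positive at $0$ and tends to $-\infty$, so it has exactly one positive root $W_k$. If $r_k=0$, take the root $W_k=0$.

For $X\ge0$ let $V=\tau_k+X$ and $\rho=1+tV/N_k$. By (3),

$$r_{k+1}+Xv_k=\rho\big(r_k+(V/\rho)v_{k-1}\big)-(V/N_k)(Q+t)r_k.$$

Since $\langle r_k,v_{k-1}\rangle=0$ and $\langle r_k,Qr_k\rangle=N_k$, it follows that

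$$[r_{k+1}+Xv_k]=\rho^2[r_k+(V/\rho)v_{k-1}]-(\rho^2-1)\|r_k\|^2+(\rho-1)V.$$

With (4) this gives $F_{k+1}(X)=\rho^2F_k(V/\rho)$. Therefore

$$W_k=(\tau_k+W_{k+1})/\rho_k,\qquad \rho_k=1+t(\tau_k+W_{k+1})/N_k\ge1+t.$$

Put $c_1=1$, $c_{k+1}=c_k/\rho_k$ and $y_k=c_kW_k$. Then

$$y_k-y_{k+1}=\tau_kc_{k+1},\qquad c_k-c_{k+1}=ty_k/N_k.$$

These relations say that $\mathcal J+t$ maps the sequence $(y_k/\sqrt{N_k})$ to $(\sqrt{N_1},0,0,\dots)$. The sequence is square summable, because $c_k\le(1+t)^{1-k}$, $W_k\le N_k/t$ and $N_k\le R$. Hence $W_1=\int(\lambda+t)^{-1}d\Gamma$.

The equation $F_1(W_1)=0$ gives $0<W_1\le R$. Since $t(Q+t)^{-1}\to0$ strongly, it also gives $W_1\to R$ as $t\to0$. Thus $\Gamma$ has no mass at $0$, and $dE=d\Gamma/\lambda$ has mass $R$. Equation (7) holds at $z=-t$, and elsewhere by analytic continuation.

Orthogonality shows that $q_k$ attains the minimum in (6) and that $\int q_k^2dE=\int q_k\,dE$. It also gives $\int(q_k-q_{k+1})dE=\tau_k\int u_k\,d\Gamma=\tau_k$. Comparison with (4) proves (6). ∎

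In particular, the zeros of $q_k$ lie in $(0,2]$. For $M$ near $0$, equation (7) has exactly one root $\Phi(M)$ near $R$. The function $\Phi$ is analytic and real for real $M$, and $\partial\Phi/\partial M_1=-1$ at $0$. We have $W=\Phi(M)$ for small negative $z$.

## The problem

Suppose that $Tx^*=y$, and put $e_k=x_k-x^*$. Let $P_t$ be the spectral projection of $Q$ for $[0,t]$. A vector $w$ has *smoothness* $\nu>0$ if $\|P_tw\|=O(t^\nu)$; every vector in the range of $Q^\nu$ does. We write $\gamma=2\nu+1$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the problem and the start.

For the examples, $Q$ will have an orthonormal basis of eigenvectors with simple eigenvalues $\lambda_1>\lambda_2>\cdots\to0$, of one of two kinds:

- **(P)** $\lambda_j-\lambda_{j+1}\asymp j^{-\alpha-1}$ for some $\alpha>0$, so that $\lambda_j\asymp j^{-\alpha}$.
- **(G)** The ratios $\lambda_{j+1}/\lambda_j$ lie in a compact subset of $(0,1)$.

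If $e_0$ has smoothness $\nu$, the standard start gives [2, 4]

$$\|r_k\|\lesssim k^{-\gamma(1+\alpha/2)}\ \text{ under (P)},\qquad\|r_k\|\lesssim e^{-ck}\ \text{ under (G)}.\tag{8}$$

The reason is that one zero of the residual polynomial disposes of one eigenvalue. By Lemma 1, a nonstandard start replaces the spectrum by the measure $E$. In the example of [8], for instance, the eigenvalues $0.1$ and $1$ are replaced by the interval $[0.1,1.6]$, whose Chebyshev factor is the ratio $3/5$ found there. We must therefore find how much $E$ spreads each eigenvalue, and how much mass it puts near zero.

Denote coordinates in the eigenbasis by superscripts. In both examples we assume

$$|e_0^{(j)}|^2\asymp\lambda_j^{2\nu-1}(\lambda_j-\lambda_{j+1}),\qquad d_0^{(j)}=o(e_0^{(j)}),\qquad s_0\ne0.\tag{9}$$

Then $e_0$ and $d_0$ have smoothness $\nu$. The excluded case $s_0=0$ is a restart at $x_1$. Put

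$$\xi_j=d_0^{(j)}/g_0^{(j)},\qquad\xi_*=-s_0\|d_0\|^2/\|g_1\|^2.$$

For the standard start all these numbers equal $-1$. Fix $\eta>0$, and call the index $j$ *disturbed* if $|\xi_j-\xi_*|\ge\eta$.

**Lemma 2.** *Assume (9) and either (P) or (G), and put $a_j=r^{(j)}$. For every large disturbed $j$ there is an interval $B_j$, lying within $o(\lambda_j-\lambda_{j+1})$ of $\lambda_j$, such that*

$$|B_j|\gtrsim\lambda_j^2a_j^2,\qquad dE/d\lambda\gtrsim a_j^2/|B_j|\ \text{ on }B_j.$$

*Proof.* Put $b_j=v^{(j)}$. By (9),

$$a_j^2\asymp\lambda_j^{\gamma-1}(\lambda_j-\lambda_{j+1}),\qquad b_j=\kappa\lambda_j\xi_ja_j(1+o(1))=o(a_j).$$

Let $z=\lambda_j-\varepsilon$ be real, with $\varepsilon=o(\lambda_j-\lambda_{j+1})$. We claim that if $|c_i|\lesssim\lambda_i^{\beta-1}(\lambda_i-\lambda_{i+1})$ with $\beta>0$, then

$$\sum_{i\ne j}c_i\,z/(\lambda_i-z)\to0\quad\text{as } j\to\infty.$$

The terms with $z/2<\lambda_i<2z$ contribute $O(z^\beta\log j)$. Each other term is at most $2|c_i|$ in modulus, so dominated convergence applies to their sum.

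Apply the claim to $a_i^2$, $a_ib_i$ and $b_i^2/\lambda_i$. It gives

$$R-M_1=A_1+\frac{za_j^2}{\varepsilon},\qquad1+2M_2=A_2-\frac{2za_jb_j}{\varepsilon},\qquad-M_3=z\Big(A_3+\frac{b_j^2}{\varepsilon}\Big),$$

where $A_1\to R$, $A_2\to1$ and $A_3\to\|p_0\|^2=-\kappa\xi_*$. In the discriminant of (7) the terms in $\varepsilon^{-2}$ cancel:

$$\Delta=A_2^2-4zA_1A_3-\frac{4z}{\varepsilon}\big(A_2a_jb_j+A_1b_j^2+zA_3a_j^2\big).$$

For disturbed $j$ we have $|\xi_j-\xi_*|\asymp1+|\xi_j|$, so

$$\Delta=1+o(1)-(1+o(1))\,w_j/\varepsilon,\qquad w_j=4\kappa\lambda_j^2a_j^2(\xi_j-\xi_*).$$

Since $\lambda_j\xi_j\to0$, we have $w_j=o(\lambda_j-\lambda_{j+1})$.

Let $B_j$ be the interval on which $2\le w_j/\varepsilon\le4$. Its length is $|w_j|/4$, and on it $\Delta\le-1/2$. The two roots of (7) are therefore analytic near $B_j$ and nonreal on it. Just above $B_j$, $W$ equals one of them. The Stieltjes inversion formula gives

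$$\frac{dE}{d\lambda}=\frac{\sqrt{-\Delta}}{2\pi\lambda|M_3|}\quad\text{on }B_j.$$

There $|M_3|\lesssim\lambda_j(1+b_j^2/|w_j|)\lesssim\lambda_j(1+|\xi_j|)$. The density is thus at least a constant times $\lambda_j^{-2}(1+|\xi_j|)^{-1}\asymp a_j^2/|B_j|$. ∎

## Example: Convergence is at best of Chebyshev order

**Theorem 1.** *Assume (P) and (9). Suppose that, for some $\eta>0$ and all large $i$, at least $\eta i$ of the indices $i^2\le j<(i+1)^2$ are disturbed. Then*

$$\|r_k\|\asymp k^{-2\nu-1},\qquad\|x_k-x^*\|\asymp k^{-2\nu}.$$

Thus $\alpha$ has disappeared from the rate. For $e_0$ as in (9), the following two kinds of start satisfy the hypotheses.

*One wrong coordinate.* Let $d_0$ be $-g_0$ with $\sigma$ added to its $i$th coordinate, so that $\xi_j=-1$ for $j\ne i$. We have

$$s_0=-\langle g_1,g_1-g_0\rangle/\langle g_0,d_0\rangle,\qquad\langle g_1,g_0\rangle=\sigma g_1^{(i)}.$$

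With bars denoting the values at $\sigma=0$, this gives

$$\xi_*=-1+\sigma g_0^{(i)}\Big(\frac1{N_0}+\frac{1-\bar t_0\lambda_i}{\bar N_1}\Big)+O(\sigma^2).$$

The coefficient of $\sigma$ vanishes for at most one $i$. For any other $i$ and every sufficiently small $\sigma\ne0$, we have $s_0\neq0$ and $\xi_*\ne-1$. Every $j\ne i$ is then disturbed, for a suitable $\eta$. The same holds under (G).

*A random direction.* Let the $\xi_j$ be independent standard normal variables, so that $\lambda_j\xi_j\to0$ almost surely. The equation $s_0=0$ reads

$$\langle g_0,Qd_0\rangle\langle d_0,Qd_0\rangle=\langle g_0,d_0\rangle\|Qd_0\|^2.$$

This is a polynomial equation in $\xi_1,\xi_2$ with a nonzero coefficient of $\xi_1\xi_2^2$, so it has probability zero. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every late block of indices has a fixed proportion with $\xi_j>1$ and a fixed proportion with $\xi_j<-1$. Whatever $\xi_*$ is, one of these groups is disturbed.

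*Proof of Theorem 1.* The upper bounds are contained in Theorem 3 below. For the lower bounds we apply Jensen's inequality against an approximate harmonic measure, in the manner of Szegő and Widom [14].

Put $\Lambda_i=\lambda_{i^2}$ and $\ell_i=\Lambda_i-\Lambda_{i+1}\asymp\Lambda_i/i$. For $i\ge i_0$, with $i_0$ large, let $\sigma_i$ be the average of the uniform probability measures on the $B_j$, over the disturbed $j$ of the $i$th block. By Lemma 2, $\sigma_i$ has density at most $i^C$ and is carried within $O(\ell_i)$ of $\Lambda_i$. Moreover

$$E\gtrsim\sum_{i\ge i_0}(\Lambda_i^\gamma/i)\,\sigma_i.\tag{10}$$

In particular $E$ has infinite support, and the method does not stop.

For $t>0$ let $\pi_t$ be the probability measure on $(0,\infty)$ with density $\sqrt t/(\pi\sqrt\lambda\,(\lambda+t))$. Poisson's formula in the variable $\sqrt\lambda$ gives

$$\int\log|1-\lambda/\theta|\,d\pi_t=\log(1+t/\theta)\qquad(\theta>0).$$

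Fix $0<\chi<\min(1/4,\,1/(8\alpha))$, and for small $t$ put

$$\omega=\pi_t+\sqrt t\int_t^1s^{\chi-3/2}\,\pi_s\,ds.$$

Comparison of densities gives $\pi_t\le\omega\le(1+1/\chi)\pi_t$. The potential $U(\theta)=\int\log|1-\lambda/\theta|\,d\omega$ is nonnegative, and

$$U(\theta)\ge\log2\quad(\theta\le t),\qquad U(\theta)\ge c\sqrt t\,\theta^{\chi-1/2}\quad(t\le\theta\le1/2).\tag{11}$$

The second bound comes from the range $\theta\le s\le2\theta$.

We now move $\omega$ onto the intervals $B_j$. Let $I_i=(\Lambda_{i+1},\Lambda_i]$ for $i>i_0$, and let $I_{i_0}=(\Lambda_{i_0+1},\infty)$. Put

$$\omega_i=\omega(I_i)\lesssim1/i,\qquad\tilde U(\theta)=\sum_i\omega_i\int\log|1-\lambda/\theta|\,d\sigma_i.$$

Then

$$U(\theta)-\tilde U(\theta)\le\sum_i\int_{I_i}\int\log\Big(1+\frac{|\lambda-\lambda'|}{|\lambda'-\theta|}\Big)\,d\sigma_i(\lambda')\,d\omega(\lambda).$$

For $i=i_0$ the inner integral is $O(\log(2+\lambda))$, so that term is $O(\sqrt t)$. For $i>i_0$ the inner integral is $O(\log i)$, by the bound on the density. It is $O(\ell_i/|\lambda-\theta|)$ when $|\lambda-\theta|$ exceeds a large multiple of $\ell_i$. In either case it is at most a constant times

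$$(\log i)\big(\ell_i/|\lambda-\theta|\big)^{1/2}\lesssim\lambda^{2\chi}\big(\lambda/|\lambda-\theta|\big)^{1/2}.$$

Hence, for $0<\theta\le2$,

$$U(\theta)-\tilde U(\theta)\lesssim\sqrt t+\sqrt t\int_0^\infty\frac{\lambda^{2\chi}\,d\lambda}{|\lambda-\theta|^{1/2}(\lambda+t)}\lesssim\sqrt t\,\max(\theta,t)^{2\chi-1/2}.$$

By (11), this loss is smaller than $U(\theta)$ when $\theta$ and $t$ are below a fixed constant. For larger $\theta$ it is $O(\sqrt t)$. Thus $\tilde U\ge-C\sqrt t$ on $(0,2]$, and summing over the zeros of $q_k$ gives

$$\sum_i\omega_i\int\log q_k^2\,d\sigma_i\ge-Ck\sqrt t.$$

We also have

$$\sum_i\omega_i\log(\Lambda_i/t)\ge-\int_0^t\log(t/\lambda)\,d\omega\ge-C.$$

By (6) and (10), $\|r_k\|^2\gtrsim\sum_i\omega_i\Lambda_i^\gamma\int q_k^2\,d\sigma_i$. Since $\sum\omega_i\asymp1$, Jensen's inequality yields

$$\|r_k\|^2\gtrsim t^\gamma e^{-Ck\sqrt t}.$$

The choice $t=k^{-2}$ proves the bound for the residual.

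For the error, (3) and (4) give $\|p_k\|^2=\|p_0\|^2+\sum_{j=1}^k1/N_j\ge\sum_{k/2\le j\le k}1/\tau_j$. By the Cauchy–Schwarz inequality and the upper bound on the residual,

$$\|p_k\|^2\gtrsim k^2/\|r_{\lceil k/2\rceil}\|^2\gtrsim k^{2+2\gamma}.$$

The same equations, with $\langle e_k,g_k\rangle=\|r_k\|^2$, show that $\langle e_k,p_k\rangle+\|r_k\|^2\|p_k\|^2$ is independent of $k\ge1$. Therefore

$$\|e_k\|\ge\|r_k\|^2\|p_k\|-C/\|p_k\|\gtrsim k^{1-\gamma}.\qquad∎$$

## Example: Linear convergence is lost

**Theorem 2.** *Assume (G) and (9), and suppose that every large index is disturbed. Then, for large $k$,*

$$\log(1/\|r_k\|)\asymp(\log k)^2.$$

*Proof of the lower bound on $\|r_k\|$.* For $j\ge j_0$, with $j_0$ large, let $\sigma_j$ be the uniform probability measure on $B_j$. Given $\theta\in(0,2]$, let $i\ge j_0$ minimize $|\log(\lambda_i/\theta)|$. Since $|B_j|\ge e^{-Cj}\lambda_j$,

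$$\int\log|1-\lambda/\theta|\,d\sigma_j\ \ge\ \begin{cases}c(i-j)-C,&j<i,\\-Ci,&j=i,\\-Ce^{-c(j-i)},&j>i.\end{cases}$$

Let $\tilde U(\theta)$ be the sum of these integrals over $j_0\le j\le J$ with weights $\omega_j=e^{\zeta\sqrt j}$, where $0<\zeta\le1$. For $i\le J$,

$$\tilde U(\theta)\ge c\sum_{j_0\le j<i}(i-j)\omega_j-Ci\,\omega_i,$$

with $c,C$ independent of $\zeta$ and $J$. For $i>J$ the same bound holds with $J$ in place of $i$.

The indices with $i-\sqrt i/\zeta\le j<i$ have $\omega_j\ge\omega_i/e$. For large $i$ the sum is therefore at least an absolute constant times $i\omega_i/\zeta^2$. Fix $\zeta$ small enough that the displayed bound is nonnegative for all large $i$. Then $\tilde U\ge-C$ on $(0,2]$, uniformly in $J$.

Lemma 2 and Jensen's inequality now give

$$\|r_k\|^2\gtrsim\lambda_J^\gamma\exp\big(-Ck\,e^{-\zeta\sqrt J}\big).$$

Take $J=\lceil(\log k)^2/\zeta^2\rceil$ to obtain $\|r_k\|\ge\exp(-C\log^2k)$.

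*Proof of the upper bound.* Outside the discs $|z-\lambda_j|\le\lambda_j^{3/2}$ we have $|z/(z-\lambda_j)|\le1+\lambda_j^{-1/2}$. By dominated convergence, $M(z)\to0$ as $z\to0$ outside these discs.

Choose a small $z_0>0$ such that the circle $|z|=z_0$ meets no disc. Inside this circle and outside the discs, $\Phi(M(z))$ continues $W$ analytically across the positive axis, and it is real there. So on $(0,z_0)$ the measure $E$ is carried by the intervals $K_j=\{|\lambda-\lambda_j|\le\lambda_j^{3/2}\}$, $j\ge j_1$, that lie inside the circle.

For a new constant $\zeta\ge1$ put

$$q(\lambda)=(1-\lambda/2)^{m_0}\prod_{j=j_1}^J(1-\lambda/\lambda_j)^{m_j},\qquad m_j=\big\lceil e^{\zeta(\sqrt J-\sqrt j)}\big\rceil\quad(j_1\le j\le J).$$

On $K_i$, for $j_1\le i\le J$,

$$\log|q|\le-c\,i\,m_i+C\sum_{i<j\le J}(j-i)m_j\le i\,m_i\,(-c+C'/\zeta^2).$$

Here we used $\sqrt{i+l}-\sqrt i\ge\frac13\min(l/\sqrt i,\sqrt l)$. Fix $\zeta$ large, so that $|q|\le e^{-c/2}$ on these intervals.

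On $[z_0,2]$ the logarithm of the modulus of the product is at most $C\sum jm_j\lesssim e^{\zeta\sqrt J}$. A choice of $m_0\asymp e^{\zeta\sqrt J}$ therefore gives $|q|\le e^{-c/2}$ there too. The rest of $E$ lies in $(0,\lambda_J]$, where $|q|\le1$. It has mass $O(\lambda_J^\gamma)$, by Lemma 3 below with $\bar t=t=\lambda_J$ and $n>\gamma$.

Thus $q^J$ has degree $O(Je^{\zeta\sqrt J})$, and $\int q^{2J}dE\lesssim e^{-c'J}$. Apply (6) with $J$ a small multiple of $\log^2k$. ∎

## Theorem: Convergence is at worst of Chebyshev order

We now drop all assumptions on the spectrum and on the start.

**Theorem 3.** *Let $Tx^*=y$, and let $x_0$ and $d_0\ne0$ be arbitrary. For every $m>0$ there is a $C$ such that, with $G_k=(I+k^2Q)^{-m}$,*

$$\|e_k\|\le C\big(\|G_ke_0\|+\|G_kd_0\|\big),\qquad\|r_k\|\le C\big(\|G_kTe_0\|+\|G_kTd_0\|\big)$$

*for all $k$. In particular $x_k\to x^*$ and $f(x_k)=o(k^{-2})$. If $e_0$ and $d_0$ have smoothness $\nu$, then $\|e_k\|=O(k^{-2\nu})$ and $\|r_k\|=O(k^{-2\nu-1})$.*

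The new step is to show that $E$ has little more mass near zero than the data have. Fix an integer $n\ge1$. Let $\mu$ be the sum of the spectral measures of $r$ and $v$ with respect to $Q$, and put

$$\Psi(t)=\int(1+\lambda/t)^{-n}\,dE.$$

**Lemma 3.** *Let $0<t\le\bar t$, and put*

$$A=\|P_{\bar t}\,r\|,\qquad B=\|P_{\bar t}\,v\|,\qquad H=\int_{\lambda>\bar t}\lambda^{-n}d\mu.$$

*As $\bar t\to0$, with $(r,v)$ fixed or converging in norm to a fixed pair,*

$$\Psi(t)\le(1+o(1))A^2+C\,(AB+B^2+t^nH).$$

*Proof.* For a function $\phi(s)$, let $D\phi=\sum_{i=0}^n(-1)^i\binom ni\phi(it)$. Then

$$D\,\frac{\lambda}{\lambda+s}=\prod_{i=1}^n\Big(1+\frac{\lambda}{it}\Big)^{-1},$$

which lies between $(1+\lambda/t)^{-n}$ and $1$. Thus $\Psi(t)\le D\,W(-s)$, where $W(0)=R$.

Split $M(-s)=M^-(s)+M^+(s)$ into the contributions of $\lambda\le\bar t$ and $\lambda>\bar t$. Both tend to zero uniformly for $0\le s\le nt$. The three entries of $M^-$ are bounded by $A^2$, $AB$ and $B^2$. Hence

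$$W(-s)=\Phi(M^+(s))-M_1^-(s)+o(A^2)+O(AB+B^2).$$

Since $-s/(\lambda+s)=\lambda/(\lambda+s)-1$, we have $D(-M_1^-)\le A^2$.

For $1\le i\le n$, Hölder's inequality bounds the $i$th derivative of $M^+$ by

$$C\int_{\lambda>\bar t}\lambda^{-i}d\mu\le C'H^{i/n}.$$

By the chain rule, the $n$th derivative of $\Phi(M^+(s))$ is $O(H)$. Therefore $D\,\Phi(M^+)=O(t^nH)$. ∎

The next lemma, and the proof of Theorem 4, adapt Nemirovskii's argument [3] as presented in [4, Chapter 7]. Put

$$S_k=-q_k'(0)=\sum_{1\le j<k}\tau_ju_j(0).$$

This is the sum of the reciprocals of the zeros of $q_k$, and it increases with $k$.

**Lemma 4.** *Suppose only that $\|Tx^*-y\|\le\delta$. Then*

$$\|r_k\|^2\le\big(1+2n^2/(k^2t)\big)^n\,\Psi(t)\qquad\text{for all }t>0,\tag{12}$$

$$\|r_k\|^2\le\Psi(t)\qquad\text{if }tS_k\ge n,\tag{13}$$

$$\|e_k\|\le\|P_\varepsilon e_1\|+2R\|P_\varepsilon p_0\|+\varepsilon^{-1/2}(\|r_k\|+2\delta)\qquad\text{if }\varepsilon>0,\ 2\varepsilon S_k\le1.\tag{14}$$

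*Proof.* Let $L=2\lfloor(k-1)/n\rfloor+1\ge k/n$, and write $\lambda=2\sin^2\vartheta$. Then $\sin L\vartheta/(L\sin\vartheta)$ is a polynomial in $\lambda$ of degree $(L-1)/2$, equal to $1$ at $0$. On $[0,2]$ its square is at most

$$\min\Big(1,\frac2{L^2\lambda}\Big)\le\frac{1+2/(L^2t)}{1+\lambda/t}.$$

Using its $n$th power in (6) gives (12).

Let $\theta$ be the least zero of $q_k$. Since $q_k$ is orthogonal to $q_k/(\theta-\lambda)$ with respect to $\lambda\,dE$,

$$\|r_k\|^2=\int\frac{q_k^2}{1-\lambda/\theta}\,dE\le\int_0^\theta q_k\,dE\le\int e^{-S_k\lambda}\,dE.$$

This gives (13).

The recursion (3) is linear once its coefficients are known. Therefore

$$e_k=q_k(Q)e_1+h_k(Q)p_0-\frac{1-q_k}{\lambda}(Q)\;T(Tx^*-y),\tag{15}$$

where the polynomials $h_k$ are defined by

$$h_1=0,\quad l_0=1,\qquad l_j=l_{j-1}-\lambda h_j/N_j,\qquad h_{j+1}=h_j+\tau_jl_j.$$

On $[0,\varepsilon]$ we have $0\le q_k\le1$ and $0\le(1-q_k)/\lambda\le S_k$. Since $\sum\tau_j\le R$, the number $h=\max_{j\le k}|h_j(\lambda)|$ satisfies $h\le R+\lambda S_kh$, so $h\le2R$ there. These facts bound $\|P_\varepsilon e_k\|$. Adding $\|(I-P_\varepsilon)e_k\|\le\varepsilon^{-1/2}(\|r_k\|+\delta)$ gives (14). ∎

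*Proof of Theorem 3.* We may assume that $k$ is large and that the method does not stop. Take $n\ge2m+1$ and $\varepsilon=\min(k^{-2},1/(2S_k))$. Either (12) or (13) gives $\|r_k\|^2\lesssim\Psi(2n\varepsilon)$. By Lemma 3 with $\bar t=t=2n\varepsilon$,

$$\|r_k\|^2\lesssim\int(1+\lambda/\varepsilon)^{-n}d\mu\le\int(1+k^2\lambda)^{-2m}d\mu.$$

Now $d\mu=\lambda\,d\mu'$, where $\mu'$ is the sum of the spectral measures of $e_1$ and $p_0$. So (14), with $\delta=0$, gives

$$\|e_k\|^2\lesssim\int(1+\lambda/\varepsilon)^{1-n}d\mu'\le\int(1+k^2\lambda)^{-2m}d\mu'.$$

Both $e_1$ and $p_0$ are linear combinations of $e_0$ and $d_0$, which proves the two inequalities. The limits follow by dominated convergence with $m=1$. The rates follow by integration by parts with $m>\nu+\frac12$. ∎

## Theorem: The method still regularizes

**Theorem 4.** *Let $Tx^*=y$, let $e_0$ and $d_0$ have smoothness $\nu$, and suppose that the first step on these data does not land on $x^*$. Fix $\beta>1$. Run the method from $x_0$ on data $y^\delta$ with $\|y^\delta-y\|\le\delta$, using any first direction within $O(\delta)$ of $d_0$. Let $K$ be the first $k\ge1$ with $\|Tx_k-y^\delta\|\le\beta\delta$. Then, as $\delta\to0$,*

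$$K=O\big(\delta^{-1/(2\nu+1)}\big),\qquad\|x_K-x^*\|=O\big(\delta^{2\nu/(2\nu+1)}\big).$$

These are the orders known for the standard start [3, 4], which the theorem includes. The excluded case is trivial if $d_0$ is used unchanged: then $K=1$, and the error is $O(\delta)$.

*Proof.* All iterates now refer to the run on $y^\delta$. As $\delta\to0$, the quantities $t_0$, $\kappa$, $r$ and $v$ converge to their values for exact data. In particular $K\ge2$ for small $\delta$, and

$$\|P_se_1\|+\|P_sp_0\|\lesssim s^\nu+\delta.$$

Take $n>\gamma$. For $0<\zeta<1$, apply Lemma 3 with $\bar t^{\,\gamma}=\zeta^2\delta^2$ and $t=\zeta\bar t$. Its quantities satisfy

$$A\le(1+C\zeta+o(1))\delta,\qquad B\le(C\zeta+o(1))\delta,\qquad t^nH\le C\zeta^n\delta^2,$$

with $C$ independent of $\zeta$. We can therefore fix $\zeta$ so that, for all small $\delta$,

$$\Psi(t)\le\beta\delta^2,\qquad t\asymp\delta^{2/\gamma}.$$

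Since $\beta<\beta^2$, (12) gives $K\lesssim t^{-1/2}$, which is the first assertion.

Put $k=K-1$. Then $\|r_k\|^2>\beta^2\delta^2$, so (13) gives $S_k<n/t$. It remains to bound the last increment $\Sigma=S_K-S_k=\tau_ku_k(0)$.

Orthogonality and (5) give $\int u_k^2\lambda\,dE=u_k(0)$ and $\int u_k^2\lambda^2dE=1/\tau_k$. For $u=u_k/u_k(0)$, the Cauchy–Schwarz inequality then yields

$$\int u^2\lambda\,dE\le\Sigma^{-1}\int u^2\,dE.$$

Fix $0<c\le1/n$ with $(1+c)^n\le\sqrt\beta$. The polynomial $u$ is a convex combination of $q_1,\dots,q_k$, so $0\le u\le1$ on $[0,ct]$. Hence

$$\Big(1-\frac1{ct\Sigma}\Big)\int u^2dE\le E\big((0,ct]\big)\le(1+c)^n\Psi(t)\le\beta^{3/2}\delta^2.$$

By (6), $\int u^2dE\ge\|r_k\|^2>\beta^2\delta^2$. It follows that $ct\Sigma\le(1-\beta^{-1/2})^{-1}$, and so $S_K\lesssim1/t$.

Now (14), with $\varepsilon$ a small multiple of $t$, gives

$$\|e_K\|\lesssim t^\nu+\delta+\delta/\sqrt t\lesssim\delta^{2\nu/\gamma}.\qquad∎$$

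## Conclusion

On a linear ill-posed problem, the conjugate gradient method needs no restart in order to converge. If the first direction is as smooth as the initial error, it also needs none to attain the Chebyshev order or to regularize with the optimal order of accuracy.

In our examples it does need one to profit from the decay of the eigenvalues. A single wrong coordinate spreads every sufficiently small eigenvalue over an interval, and the loss of speed is permanent. By (15) the iterates keep smoothness $\nu$, so one restart, at any step, restores the rates (8).

These results are asymptotic, with constants that depend on the start, and they assume exact arithmetic after the disturbance. We have not estimated when the slow regime begins, nor treated errors that recur at every step.
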